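# Higher-Order Asymptotic Analysis of Bayesian Generalization Error in Binomial Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mixture models with redundant components are singular learning machines, and the leading term of their Bayes generalization error is given by a pole of a zeta function. For a binomial mixture with $r$ true components and one redundant component, the error is known to be $(r-1/4)/n+o(1/(n\log n))$. The present paper determines the terms hidden in this remainder, allowing any number of redundant components and Dirichlet priors. Under a smooth positive prior, the second term is $cn^{-5/4}$ with an explicit $c$. When the number of trials is large enough, it is followed by $-n^{-1-1/(4\kappa)+o(1)}$, where $\kappa$ is defined by two cones. For one true component, we also find the constant and the logarithmic factor of this third term. Its exponent can be irrational, although the poles of the zeta function are rational.

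**Keywords:** Bayes generalization error, Singular models, Binomial mixtures, Higher-order asymptotics

## 1 Introduction

A basic question in statistical learning is how fast a machine approaches the distribution of the data. Classical asymptotics do not answer it for unidentifiable machines such as mixtures (Dacunha-Castelle & Gassiat, 1997). For the Bayes estimation, Watanabe (2001) connected the answer to the largest pole of a zeta function. Yamazaki, Aoyagi and Watanabe (2010) found this pole with the Newton diagram for binomial mixtures with $r$ true and $r+1$ learning components. Their main theorem states that the generalization error is

$$G(n)=\Big(r-\frac14\Big)\frac1n+o\Big(\frac1{n\log n}\Big).\tag{1}$$

Later studies of mixtures have concentrated on the coefficient of $1/n$. Aoyagi (2010) treated one-dimensional normal mixtures. For one-dimensional Poisson mixtures with $K$ learning components, Sato and Watanabe (2019) obtained $(3r+K-2)/4$, and Kurumadani (2024) derived the same number as an upper bound for binomial mixtures. The Dirichlet hyperparameter decides whether a redundant component merges with a true one or loses its weight (Rousseau & Mengersen, 2011). The resulting phase transition of the coefficient is known for two-component binomial and multinomial mixtures (Yamazaki, 2016; Watanabe & Watanabe, 2022). None of these results gives a remainder smaller than the one in Eq. (1).

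Our contribution concerns the terms after the leading one. For a smooth positive prior, every $K>r$, and every sufficiently large number of trials, we prove

$$G(n)=\frac{3r+K-2}{4n}+\frac{c}{n^{5/4}}-n^{-1-1/(4\kappa)+o(1)},\qquad \frac12<\kappa<1.\tag{2}$$

The first two terms are valid whenever there are at least $2r$ trials. We also treat Dirichlet priors, and for $r=1$ we evaluate the third term exactly. To our knowledge, neither the second nor the third term has been obtained before.

Several tools come from earlier work. Expanding the prior integral as a Schwartz distribution is a standard step of singular learning theory (Watanabe, 2009), and the finite-part integrals are those of Gel'fand and Shilov (1964). Lemma 1 combines Lindeberg's replacement method with the calculation behind the identity of Guo, Shamai and Verdú (2005). A recent preprint (arXiv:2612.41807) uses a similar replacement for higher-order expansions in a particular singular example. Lemma 3 rests on the variation-diminishing property (Karlin, 1968).

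Section 2 reduces the error to a Gaussian expectation. Section 3 expands the integral belonging to one redundant component. Section 4 states the theorems for binomial mixtures, and Section 5 discusses them. The longer proofs are in the appendices.

## 2 Bayes Estimation and Gaussian Approximation

This section shows that the data can be replaced by a Gaussian vector with an error small enough for Eq. (2).

### 2.1 Bayesian Learning on a Finite Domain

Let $X^n=(X_1,\dots,X_n)$ be independent samples from a positive distribution $q(x)$ on a finite set. For a machine $p(x|w)$ and a prior $\varphi(w)$, the predictive distribution $p(x|X^n)$ is the posterior mean of $p(x|w)$. The generalization error is

$$G(n)=E_{X^n}\Big[\sum_x q(x)\log\frac{q(x)}{p(x|X^n)}\Big].$$

Let $H(w)$ be the Kullback divergence from $q$ to $p(\cdot|w)$. The zeta function is $\int H(w)^z\varphi(w)dw$, taken over a neighborhood of $\{H=0\}$. For analytic $H$ and a smooth positive prior, its poles are negative rational numbers (Watanabe, 2001). Our proofs do not use this fact.

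### 2.2 Gaussian Form of the Generalization Error

For functions of $x$, put $\langle h,h'\rangle=\sum_xq(x)h(x)h'(x)$ and $|h|^2=\langle h,h\rangle$. Let $V=\{h:\langle h,1\rangle=0\}$ and $h(w)=p(\cdot|w)/q-1\in V$. For a function $g$ on $V$ and for $\xi\in V$, define

$$I_t(g)=\int g\big(\sqrt t\,h(w)\big)\varphi(w)dw,\qquad g_\xi(v)=\exp\big(\langle\xi,v\rangle-|v|^2/2\big).$$

The symbol $E$ denotes the expectation over a standard Gaussian $\xi\in V$. We write $L=\log t$, and $\tilde O(\cdot)$ means $O(\cdot)$ up to a fixed power of $L$.

**Lemma 1** *Assume that $\{|h(w)|\le\rho\}$ has prior mass at least $\rho^C$ for small $\rho$, where $C$ is a constant. Then, at $t=n$,*

$$nG(n)=E\big[-t\partial_t\log I_t(g_\xi)\,;\ |\xi|\le L\big]+\tilde O(n^{-1/2}).\tag{3}$$

**Proof:** Put $v=\sqrt n\,h(w)$ and $\xi_n=n^{-1/2}\sum_l(1_{\{X_l\}}/q-1)$. The summands of $\xi_n$ are bounded and centered, with the identity covariance on $V$. If $|\xi_n|\le L$ and $|v|\le8L$, the log likelihood ratio is

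$$\sum_l\log\big(1+v(X_l)/\sqrt n\big)=\log g_{\xi_n}(v)+\tilde O(n^{-1/2}).\tag{4}$$

The left-hand side is concave in $v$, vanishes at $0$, and is less than $-L^2$ on $|v|=8L$. Hence it is less than $-L^2$ for $|v|\ge8L$. The same bound holds for $\log g_\xi(v)$ when $|\xi|\le2L$.

The region $|v|\le1/L$ shows that the normalizing constants are bounded below by a power of $n$. Also, $|v|=O(\sqrt n)$ everywhere. Thus $|v|>8L$ contributes less than any power of $n$ to each fixed moment of $v$, both under the posterior and under the distribution proportional to $g_\xi(v)\varphi(w)$.

Let $\bar v(\xi)$ be the mean of $v$ under the latter distribution. Its derivatives are cumulants of $v$, so $\bar v$ and its first three derivatives are $\tilde O(1)$ on $|\xi|\le2L$. By Eq. (4), when $|\xi_n|\le L$,

$$p(\cdot|X^n)/q=1+n^{-1/2}\bar v(\xi_n)+\tilde O(n^{-1}).$$

So $n$ times the Kullback divergence is $|\bar v(\xi_n)|^2/2+\tilde O(n^{-1/2})$.

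The event $|\xi_n|>L$ has probability $O(e^{-c_0L^2})$ by Hoeffding's inequality. On it the divergence is $O(n)$, because $p(x|X^n)\ge\int p(x|w)\prod_lp(X_l|w)\varphi(w)dw\ge e^{-O(n)}$. This event is therefore negligible.

Multiply $|\bar v|^2/2$ by a smooth cutoff between the radii $L$ and $2L$. Replace the $n$ summands of $\xi_n$ by Gaussian vectors one at a time. The first two moments agree, so by Taylor's formula each step costs $\tilde O(n^{-3/2})$. This gives $nG(n)=E|\bar v(\xi)|^2/2+\tilde O(n^{-1/2})$.

Finally, write $\overline{|v|^2}$ for the mean of $|v|^2$. Direct differentiation gives

$$-t\partial_t\log I_t(g_\xi)=\tfrac12\big(\overline{|v|^2}-\langle\xi,\bar v\rangle\big),$$

and Gaussian integration by parts gives $E\langle\xi,\bar v\rangle=E[\overline{|v|^2}-|\bar v|^2]$. The displayed quantity thus has expectation $E|\bar v|^2/2$. It is $O(t+|\xi|^2)$, so the region $|\xi|>L$ can be dropped. (End of Proof)

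## 3 Expansion of a Monomial Integral

A redundant component with weight proportional to $\sigma^2$, at distance $d$ from a true component, contributes the monomial $\sigma^4d^4$ to the Newton diagram of the Kullback divergence. A Dirichlet prior with hyperparameter $\alpha>0$ gives $\sigma$ the density $\sigma^{2\alpha-1}$. The zeta function of this monomial has the poles $-1/4$ and $-\alpha/2$, which correspond to merging ($d=0$) and emptying ($\sigma=0$). We need both contributions.

Put $\varepsilon=t^{-1/4}$, $\gamma=2\alpha-1$ and $\mu=\min(1,2\alpha)$. Let $\Delta=[d_-,d_+]$ with $d_-<0<d_+$. For a smooth function $\phi(\sigma,d,\tau)$ on $[-1,1]\times\Delta\times R$, define

$$\Lambda\phi=\int_0^1\!\!\int_\Delta\phi(\sigma,d,\sigma d/\varepsilon)\,2\sigma^\gamma\,\mathrm dd\,\mathrm d\sigma,$$

$$\mathcal M\phi=2\int_R\mathrm{fp}\!\int_0^1\phi(\sigma,0,\tau)\sigma^{\gamma-1}\mathrm d\sigma\,\mathrm d\tau,\qquad 
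\mathcal E\phi=2\int_0^\infty\tau^\gamma\,\mathrm{fp}\!\int_\Delta\phi(0,d,\tau)|d|^{-2\alpha}\mathrm dd\,\mathrm d\tau .$$

Here $\gamma\ne0$, the functional $\mathcal E$ is used only for $\gamma<2$, and the finite parts are

$$\mathrm{fp}\!\int_0^1\psi\,\sigma^{\gamma-1}=\int_0^1(\psi-\psi(0))\sigma^{\gamma-1}+\frac{\psi(0)}\gamma,$$

$$\mathrm{fp}\!\int_\Delta\psi\,|d|^{-2\alpha}=\mathrm{pv}\!\int_\Delta(\psi-\psi(0))|d|^{-2\alpha}-\psi(0)\frac{d_+^{-\gamma}+|d_-|^{-\gamma}}\gamma ,$$

with pv denoting the principal value. The first is the ordinary integral when $\gamma>0$, and the second is the ordinary integral when $\gamma<0$.

**Lemma 2** *Let $\phi$ vanish for $|\tau|\ge2L^2$, and let its derivatives of order at most four be bounded by one. Then $\Lambda|\phi|=\tilde O(\varepsilon^\mu)$, and the following estimates hold uniformly in $\phi$.*

*(a) If $\phi$ is odd in $\sigma$ and odd in $\tau$, then $\Lambda\phi=\tilde O(\varepsilon^{\mu+1})$.*

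*(b) If $\phi$ is even in $\sigma$ and even in $\tau$, then*

$$\Lambda\phi=\varepsilon\mathcal M\phi+\varepsilon^{2\alpha}\mathcal E\phi+\tilde O(\varepsilon^{\mu+2}).\tag{5}$$

*For $\alpha\ge3/2$, the $\mathcal E$ term is omitted. For $\alpha=1/2$, the two main terms are replaced by $2\varepsilon\log(1/\varepsilon)\int_R\phi(0,0,\tau)\mathrm d\tau+\varepsilon\mathcal M'\phi$, with a functional $\mathcal M'$ independent of $\varepsilon$.*

**Proof:** The first claim follows from $\int_0^1\sigma^\gamma\min(1,\varepsilon L^2/\sigma)\mathrm d\sigma=\tilde O(\varepsilon^\mu)$ and uses only $|\phi|\le1$. Write

$$\phi=\phi(\sigma,0,\tau)+\{\phi(0,d,\tau)-\phi(0,0,\tau)\}+\sigma d\,\tilde\phi ,$$

where $\tilde\phi$ has bounded derivatives up to order two. The third summand contributes $\varepsilon\Lambda(\tau\tilde\phi)$. By the substitution $d=\varepsilon\tau/\sigma$, the first contributes

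$$2\varepsilon\int_R\int_{\sigma_0}^1\phi(\sigma,0,\tau)\sigma^{\gamma-1}\mathrm d\sigma\,\mathrm d\tau,\qquad\sigma_0=\varepsilon\tau/d_{\mathrm{sign}\,\tau}.\tag{6}$$

(a) The second summand is zero, and the third contributes $\tilde O(\varepsilon^{\mu+1})$. Since $\phi=O(\sigma)$, replacing $\sigma_0$ by $0$ in (6) costs $\tilde O(\varepsilon^{\gamma+2})$. The resulting integral vanishes by oddness in $\tau$.

(b) The function $\tau\tilde\phi$ is odd in both variables, so the third summand contributes $\tilde O(\varepsilon^{\mu+2})$ by (a). Since $\phi(\sigma,0,\tau)=\phi(0,0,\tau)+O(\sigma^2)$, for $\gamma\neq0$ the expression (6) equals

$$\varepsilon\mathcal M\phi-2\varepsilon^{2\alpha}\,\frac{d_+^{-\gamma}+|d_-|^{-\gamma}}\gamma\int_0^\infty\tau^\gamma\phi(0,0,\tau)\mathrm d\tau+\tilde O(\varepsilon^{\gamma+3}).$$

By the substitution $\sigma=\varepsilon\tau/|d|$, the second summand contributes

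$$2\varepsilon^{2\alpha}\int_0^\infty\tau^\gamma\int_{\Delta\cap\{|d|\ge\varepsilon\tau\}}\{\phi(0,d,\tau)-\phi(0,0,\tau)\}|d|^{-2\alpha}\mathrm dd\,\mathrm d\tau .$$

Near zero, the part linear in $d$ cancels between $d$ and $-d$. Hence, for $\gamma<2$, passing to the principal value costs $\tilde O(\varepsilon^3)$. For $\gamma\ge2$, the whole expression is $\tilde O(\varepsilon^3)$. This proves Eq. (5).

For $\gamma=0$, the only change is that $\int_{\sigma_0}^1\mathrm d\sigma/\sigma=\log(1/\varepsilon)+\log(d_{\mathrm{sign}\,\tau}/\tau)$ is used in (6). (End of Proof)

## 4 Application to the Binomial Mixture

We first formulate the model. We then describe the cones on which the prior integral concentrates and state the main theorems.

### 4.1 Model and Prior

Let $f(x|p)=\binom Nxp^x(1-p)^{N-x}$ for $x=0,\dots,N$. The machine and the true distribution are

$$p(x|w)=\sum_{k=1}^Ka_kf(x|p_k),\qquad q(x)=\sum_{i=1}^ra_i^*f(x|p_i^*).$$

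The weights $a_k$ lie in the simplex, and each $p_k$ lies in a compact interval $\Omega\subset[0,1]$. We assume that $a_i^*>0$, that the $p_i^*$ are distinct interior points of $\Omega$, and that

$$s=K-r\ge1,\qquad N\ge2r .$$

The prior is $\varphi(w)=\varphi_0(w)\prod_ka_k^{\alpha-1}$, where $\varphi_0$ is positive and $C^\infty$ on the closed parameter set. The assumption of Lemma 1 holds because $h(w)$ is Lipschitz and has a zero. Put

$$\lambda=r-\frac12+\frac s4\min(1,2\alpha),\qquad\delta=\frac{|2\alpha-1|}4,\qquad\delta'=\min\Big(2\delta,\frac12\Big).$$

Eq. (1) corresponds to $s=1$, $\alpha=1$ and $\Omega=[0,1/2]$. Its proof also uses $N\ge2r$.

### 4.2 Cones and the Prior Integral

Let $F_p=f(\cdot|p)/q$, and let $F'_p$ be its derivative in $p$. Define

$$T=\Big\{\sum_i(y_iF_{p_i^*}+y_i'F'_{p_i^*}):\sum_iy_i=0\Big\}\subset V .$$

Let $P$ be the orthogonal projection of $V$ onto $T^\perp$. Cut $\Omega$ at the midpoints between consecutive true components, which gives *cells* $p_i^*+\Delta_i$. For $d\in\Delta_i$, put

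$$U_i(d)=\frac{F_{p_i^*+d}-F_{p_i^*}-dF'_{p_i^*}}{d^2},\qquad u_i=U_i(0).$$

Each $U_i$ is a polynomial in $d$ with values in $V$.

Every polynomial in $p$ of degree at most $N$ equals $\langle h,F_p\rangle$ for some function $h$. Hence the $2r$ functions $F_{p_i^*},F'_{p_i^*}$ are linearly independent. Moreover, the function representing $W(p)=\prod_i(p-p_i^*)^2$ is orthogonal to $T$, and its inner product with $U_i(d)$ is bounded below by a positive constant. Therefore, up to constant factors,

$$\Big|y+\sum_lz_lU_{i_l}(d_l)\Big|\asymp|y|+\sum_lz_l\qquad(y\in T,\ z_l\ge0,\ d_l\in\Delta_{i_l}).\tag{7}$$

**Definition 1 (Cones)** *Let $\mathcal C$ be the set of all vectors $y+\sum_lz_lU_{i_l}(d_l)$ in Eq. (7). Let $S_k$ consist of those having at most $s$ summands $z_lU_{i_l}(d_l)$, at most $k$ of them with $d_l\ne0$. For a closed cone $S$, put*

$$Q_S(\xi)=\max_{v\in S}\{2\langle\xi,v\rangle-|v|^2\}=|\xi|^2-\mathrm{dist}(\xi,S)^2 .$$

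*Finally, define*

$$\kappa=\max_{|\xi|=1}\{Q_{S_1}(\xi)-Q_{S_0}(\xi)\}.\tag{8}$$

These cones are closed by Eq. (7) and Carathéodory's theorem. A maximizer in $Q_S(\xi)$ has norm at most $|\xi|$. In $S_0$ every redundant component merges, and in $S_1$ one of them may be emptied instead. The following lemma makes the second coefficient finite.

**Lemma 3** *It holds that $\max_{|\xi|=1}\{Q_{\mathcal C}(\xi)-Q_{S_0}(\xi)\}<1$. In particular, $\kappa<1$.*

**Proof:** Fix $j$ and $d\in\Delta_j$. Put $\hat p=p_j^*+d$ and $z=PU_j(d)$, which is nonzero by Eq. (7). Since $z$ is orthogonal to $T$ and to $1$, the polynomial $R(p)=\langle z,F_p\rangle=\sum_xz(x)f(x|p)$ has a double zero at every $p_i^*$.

If $0<\hat p<1$, then $z(x)q(x)/\binom Nx$ is a real exponential polynomial in $x$ with $2r+1$ coefficients. By Rolle's theorem, it has at most $2r$ real zeros. If $\hat p\in\{0,1\}$, it is an exponential polynomial with $2r$ coefficients, modified at one end of $\{0,\dots,N\}$. In both cases, $z(0),\dots,z(N)$ has at most $2r$ sign changes.

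Descartes' rule in the variable $p/(1-p)$ shows that $R$ has at most $2r$ zeros in $(0,1)$, counted with multiplicity. Thus $R=WR_1$, where $R_1$ has no zero in $(0,1)$. Since

$$0<|z|^2=\langle z,U_j(d)\rangle=R_1(\hat p)\prod_{i\ne j}(\hat p-p_i^*)^2,$$

$R_1$ is positive on $(0,1)$. Hence $\langle z,u_1\rangle=R''(p_1^*)/2>0$. It follows that $\langle Pv,u_1\rangle>0$ for all $v\in\mathcal C\setminus T$.

If the maximum were one, a unit vector $\xi\in\mathcal C$ would satisfy $Q_{S_0}(\xi)=0$. This forces $\xi\perp T$ and $\langle\xi,u_1\rangle\le0$, which is a contradiction. (End of Proof)

We next define the coefficients of the prior integral. A *chart* is a choice of one component, called the *anchor*, for each cell, together with a cell $i(j)$ for each remaining component $j=1,\dots,s$. Let $k_i$ be the number of components in cell $i$, and put $b_i=a_i^*/(1+\sum_{i(j)=i}\sigma_j^2)$. For $y\in T$, define

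$$\Phi_0=\varphi_0\prod_i\frac{b_i^{k_i\alpha-1}}{a_i^*}\cdot g\Big(y+\sum_jb_{i(j)}\tau_j^2U_{i(j)}(d_j)+\sum_ib_i\Big(\sum_{i(j)=i}\sigma_j\tau_j\Big)^2u_i\Big).\tag{9}$$

Here $\varphi_0$ is evaluated with anchors $(b_i,p_i^*)$ and other components $(b_{i(j)}\sigma_j^2,\ p_{i(j)}^*+d_j)$. Let $\mathcal M_j$ and $\mathcal E_j$ act on $(\sigma_j,d_j,\tau_j)$, with $\Delta=\Delta_{i(j)}$. For $\alpha>1/2$, set

$$D_0(g)=\sum_{\rm charts}\int_T\Big(\prod_j\mathcal M_j\Big)\Phi_0\,dy,\qquad D_1(g)=\sum_{\rm charts}\sum_l\int_T\Big(\mathcal E_l\prod_{j\ne l}\mathcal M_j\Big)\Phi_0\,dy,\tag{10}$$

where $dy=dy_1\cdots dy_{r-1}dy_1'\cdots dy_r'$. For $\alpha\ge3/2$, set $D_1=0$ instead. For $\alpha<1/2$, interchange $\mathcal M$ and $\mathcal E$.

**Lemma 4** *Let $\|g\|=\sup_{v\in\mathcal C}\max_{k\le4s+2}e^{|v|}|\nabla^kg(v)|$ be finite. If $\alpha\ne1/2$, then*

$$t^\lambda I_t(g)=D_0(g)+t^{-\delta}D_1(g)+\tilde O(t^{-\delta'})\|g\|.\tag{11}$$

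*If $\alpha=1/2$, there are functionals $D_j$ with $|D_j(g)|\le C\|g\|$ such that*

$$t^\lambda I_t(g)=\sum_{j=0}^sL^{s-j}D_j(g)+\tilde O(t^{-1/2})\|g\|.\tag{12}$$

*In all cases, $D_0$ is a positive measure, homogeneous of positive degree. Its support $S_*$ is $S_0$ for $\alpha\ge1/2$ and $S_s$ for $\alpha<1/2$.*

The proof is in Appendix A.

### 4.3 Higher-Order Terms of the Generalization Error

For $\alpha\ne1/2$, define

$$Y(\xi)=\frac{D_1(g_\xi)}{D_0(g_\xi)},\qquad c=\delta E[Y],\qquad B(\eta)=E\Big[\frac{(\eta Y_+)^2}{1+\eta Y_+}\Big],$$

where $Y_\pm=\max(\pm Y,0)$. We can now state the main result.

**Theorem 1** *Under the assumptions of Section 4.1, the following statements hold.*

*(a) If $\alpha<3/2$ and $\alpha\ne1/2$, then $E|Y|<\infty$ and*

$$G(n)=\frac\lambda n+\frac c{n^{1+\delta}}-\frac\delta nB(n^{-\delta})+\tilde O(n^{-1-\delta'}).\tag{13}$$

*For $\alpha<1/2$, we have $B(\eta)=O(\eta^2)$ as $\eta\to0$. For $\alpha>1/2$,*

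$$B(\eta)=\eta^{1/\kappa+o(1)}\ \text{ if }\kappa>\tfrac12,\qquad B(\eta)\le\eta^{2-o(1)}\ \text{ if }\kappa\le\tfrac12.\tag{14}$$

*(b) If $\alpha\ge3/2$, then $G(n)=\lambda/n+\tilde O(n^{-3/2})$.*

*(c) If $\alpha=1/2$, then $G(n)=\lambda/n-s/(n\log n)+O(1/(n\log^2n))$.*

**Proof:** We give the idea here and the details in Appendix B. Lemma 4 is substituted into Eq. (3), and Lemma 3 makes the remainders integrable over $\xi$. With $\eta=n^{-\delta}$, this yields

$$nG(n)=\lambda+\delta E\Big[\frac{\eta Y}{1+\eta Y_+}\Big]+\tilde O(n^{-\delta'}).$$

The fraction cannot in general be expanded twice in $\eta$ under the expectation. For $\alpha>1/2$, the upper tail of $Y$ has index $1/\kappa$, and this tail gives Eq. (14). (End of Proof)

The third term of Eq. (13) dominates the remainder when $\alpha>1/2$ and $\kappa>\max(1/2,2\delta)$. The next proposition, also proved in Appendix B, shows that both new terms occur. Together with Theorem 1 at $\alpha=1$, it gives Eq. (2).

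**Proposition 1** *(a) If the true mixing distribution, $s$ and $\Omega$ are fixed, then $\kappa\to1$ as $N\to\infty$.*

*(b) If $\alpha<1/2$ and $\varphi_0$ is constant, then $c<0$.*

*(c) Let $1/2<\alpha<3/2$. Let $\chi\ge0$ be a nonzero smooth function on $\Omega$ vanishing near every $p_i^*$. Among the priors proportional to $\varphi(w)\{1+\rho\sum_k\chi(p_k)\}$, $\rho\ge0$, at most one has $c=0$.*

For one true component, the three terms can be evaluated. Let $[\zeta_-,\zeta_+]$ be the range of $\zeta=(p-p_1^*)/\sqrt{p_1^*(1-p_1^*)}$ over $\Omega$. Put $\bar\zeta=\max(|\zeta_-|,\zeta_+)$, and let $j_0\in\{1,2\}$ be the number of endpoints attaining this maximum. Define $\theta(\zeta)\in[0,\pi/2)$ by

$$\tan^2\theta(\zeta)=\binom N2^{-1}\sum_{k=3}^N\binom Nk\zeta^{2k-4}.$$

Put $\beta=\alpha-1/2$, $\nu=s+3/2-\alpha$, and

$$A=\frac{(s+1)\Gamma((s+1)\beta)}{\sqrt\pi\,\Gamma(\beta)\Gamma(s\beta)}\binom N2^{-\delta},\qquad\Psi_a(u)=\frac1{\Gamma(a)}\int_0^\infty z^{a-1}e^{uz-z^2/2}dz .$$

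**Theorem 2** *Let $r=1$, $N\ge3$ and $1/2<\alpha<3/2$, and let $\varphi_0$ be constant. Then $\kappa=\sin\theta(\bar\zeta)$ and, with a standard normal variable $\xi_2$,*

$$c=-\frac{A\,\Gamma(\alpha)}4\big(\zeta_+^{-2\beta}+|\zeta_-|^{-2\beta}\big)E\Big[\frac{\Psi_{s/2+\beta}(\xi_2)}{\Psi_{s/2}(\xi_2)}\Big]<0.\tag{15}$$

*If $\kappa>\max(1/2,2\delta)$, then*

$$G(n)=\frac\lambda n+\frac c{n^{1+\delta}}-\frac{c'+o(1)}{n^{1+\delta/\kappa}(\log n)^{(\kappa+\nu)/(2\kappa)}}.\tag{16}$$

*Here, with $c_\pm=\sqrt{(1\pm\kappa)/2}$,*

$$c'=\frac{j_0\sqrt\pi\,\delta A_1^{1/\kappa}}{2\kappa|\sin(\pi/\kappa)|}\Big(\frac\kappa{2\delta}\Big)^{\frac{\kappa+\nu}{2\kappa}},\qquad A_1=\frac{2^\alpha A\,\Gamma(s/2)\,c_+^{2\alpha-2}c_-^{\alpha-s+1/2}}{\kappa^{(s-1)/2}\,\bar\zeta^{2\alpha}\,\theta'(\bar\zeta)} .$$

The proof is in Appendix C.

**Example 1** *Take $K=2$, $r=1$, $N=5$, $p_1^*=1/4$, $\Omega=[0,1/2]$ and the uniform prior. Then $\bar\zeta^2=1/3$, $\tan^2\theta(\bar\zeta)=53/135$ and $\kappa^2=53/188>1/4$. Hence Eq. (1) is sharpened to*

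$$G(n)=\frac3{4n}-\frac{|c|}{n^{5/4}}-\frac{c'+o(1)}{n^{1+\vartheta}(\log n)^{1/2+3\vartheta}},\qquad\vartheta=\frac12\sqrt{\frac{47}{53}}\approx0.471,$$

*where $|c|$ and $c'$ are positive.*

## 5 Discussion and Conclusions

First, let us compare the origins of the two new terms. The exponent $\delta$ is the distance between the two poles in Section 3, so it can be read from the monomials. The third term comes from rare samples. For $1/2<\alpha<3/2$ and $\kappa>1/2$, the Gaussian event $Y>n^\delta$ has probability $n^{-\delta/\kappa+o(1)}$, and on it the emptying term of Eq. (11) exceeds the merging term. This probability depends on angles between cones, which the Newton diagram does not record.

In Theorem 2, the third exponent moves continuously with $p_1^*$, and in Example 1 it is irrational. Thus, even for two binomial components and the uniform prior, $G(n)$ need not have a complete expansion in terms $n^{-a}(\log n)^b$ with rational $a$.

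Second, let us state the limits of the analysis. The true components are fixed interior points, and the remainders are not claimed to be uniform in them or in $N$. For $r\ge2$, the third term is given by the integral $B$ and its exponent is determined, but its logarithmic factor is not. For $\alpha\ge3/2$, we have only bounded the second term. Extending Lemma 3 to multidimensional components, where the sign-change argument is unavailable, is a natural next problem.

## A Proof of Lemma 4

**Coordinates.** Assign each component to the cell containing it, and let $d_k$ be its displacement from the true component of that cell. Let $\bar a_i$ be the total weight in cell $i$. Then

$$h(w)=\sum_i\Big\{(\bar a_i-a_i^*)F_{p_i^*}+\Big(\sum_{i(k)=i}a_kd_k\Big)F'_{p_i^*}\Big\}+\sum_ka_kd_k^2U_{i(k)}(d_k)\in\mathcal C .$$

By Eq. (7), $\bar a_i\ge a_i^*/2$ when $|h(w)|$ is less than a small constant. The other parameters contribute $O(e^{-c_0\sqrt t})\|g\|$ to $I_t(g)$.

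Take the heaviest component of each cell as its anchor. Up to a null set, this divides the remaining parameters into the charts of Section 4.2. In one chart, write the first sum in $h(w)$ as $\varepsilon^2y$ with $y\in T$. Write the non-anchor weights as $b_{i(j)}\sigma_j^2$ with $\sigma_j\in[0,1]$, where the anchor weight is now

$$b_i=\frac{\bar a_i}{1+\sum_{i(j)=i}\sigma_j^2},\qquad\bar a_i=a_i^*+\varepsilon^2y_i .$$

Put $\tau_j=\sigma_jd_j/\varepsilon$. The displacement of anchor $i$ is $\varepsilon\omega_i$, where $\omega_i=\varepsilon y_i'/b_i-\sum_{i(j)=i}\sigma_j\tau_j$. Hence

$$\sqrt t\,h(w)=y+\sum_jb_{i(j)}\tau_j^2U_{i(j)}(d_j)+\sum_ib_i\omega_i^2U_i(\varepsilon\omega_i).\tag{17}$$

In cell $i$, the measure $\prod a_k^{\alpha-1}\mathrm da_k$ becomes $b_i^{k_i\alpha}\bar a_i^{-1}\mathrm d\bar a_i\prod2\sigma_j^\gamma\mathrm d\sigma_j$. The position of the anchor contributes $\varepsilon^2\mathrm dy_i'/b_i$. Thus the prior is

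$$\varepsilon^{4r-2}\,\varphi_0\prod_i\frac{b_i^{k_i\alpha-1}}{\bar a_i}\ dy\prod_j2\sigma_j^\gamma\,\mathrm d\sigma_j\,\mathrm dd_j .$$

Let $\Phi$ be $\varphi_0\prod_i(b_i^{k_i\alpha-1}/\bar a_i)$ times the value of $g$ at the right-hand side of Eq. (17). Regard $y$, $\sigma\in[-1,1]^s$, $d$, $\tau$ and $\varepsilon$ as independent variables. At $\varepsilon=0$, $\Phi$ equals the function $\Phi_0$ of Eq. (9).

**Cutoff.** Insert a smooth radial cutoff in $(y,\tau)$ that equals one up to radius $L^2$ and vanishes beyond $2L^2$. By Eq. (7), this changes $I_t(g)$ by $O(e^{-c_0L^2})\|g\|$. On its support, for large $t$, the constraints $\bar a_i>0$ and $\varepsilon\omega_i\in\Delta_i$ hold automatically. So the chart contributes $\varepsilon^{4r-2}\int_T\Lambda_1\cdots\Lambda_s\Phi\,dy$, with the cutoff understood.

The argument of $g$ stays in $\mathcal C$ even when the variables are independent. Hence the derivatives of $\Phi$ up to order $4s+2$ are $\tilde O(1)\|g\|$, and

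$$\Phi=\Phi_0+\varepsilon\Phi_1+\tilde O(\varepsilon^2)\|g\| .$$

**Parity.** The function $\Phi$ is invariant under $(\sigma_j,\tau_j)\mapsto(-\sigma_j,-\tau_j)$ for each $j$, and under $(\tau,\varepsilon)\mapsto(-\tau,-\varepsilon)$. Split $\Phi_0$ and $\Phi_1$ into parts that are even or odd in each $\tau_j$. By the first invariance, each part has the same parity in $\sigma_j$ as in $\tau_j$. By the second, the number of odd indices is even for a part of $\Phi_0$ and odd for a part of $\Phi_1$.

Apply Lemma 2 to the indices successively. This is legitimate because its main terms and remainders are linear functionals bounded by a $C^4$ norm, and they commute with differentiation in the other variables. Each odd index gains a factor $\varepsilon$. Therefore everything except the completely even part of $\Phi_0$ contributes $\tilde O(\varepsilon^{s\mu+2})\|g\|$.

The functionals $\mathcal M$, $\mathcal E$ and $\mathcal M'$ annihilate functions that are odd in both variables, so they may be applied to $\Phi_0$ itself. The cutoff can then be removed, since $\Phi_0$ and its derivatives are $O(e^{-c_0(|y|+|\tau|^2)})\|g\|$ by Eq. (7). As $4\lambda=4r-2+s\mu$, we obtain

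$$I_t(g)=\varepsilon^{4r-2}\sum_{\rm charts}\int_T\prod_j\big(\varepsilon\mathcal M_j+\varepsilon^{2\alpha}\mathcal E_j\big)\Phi_0\,dy+\tilde O(t^{-\lambda-1/2})\|g\|,$$

with the modifications of Lemma 2 for $\alpha\ge3/2$ and $\alpha=1/2$. Expanding the product gives Eqs. (11) and (12).

**The leading coefficient.** The integrals in $D_0$ are ordinary integrals with positive densities. They are taken on $d=0$ if $\alpha>1/2$, on $\sigma=0$ if $\alpha<1/2$, and on $\sigma=d=0$ if $\alpha=1/2$. Eq. (9) then gives the stated supports. The scaling $(y,\tau)\mapsto(Ry,\sqrt R\,\tau)$ gives homogeneity. (End of Proof)

## B Proofs of Theorem 1 and Proposition 1

Write $f_1\preceq f_2$ if, for every $\rho>0$, $f_1\le C_\rho e^{\rho|\xi|^2}f_2$ with $C_\rho$ independent of $\xi$ and of large $t$. Put

$$Z_0=D_0(g_\xi),\qquad Z=t^\lambda I_t(g_\xi),\qquad\Theta g(v)=\langle v,\nabla g(v)\rangle,\qquad\mathcal N=\|g_\xi\|+\|\Theta g_\xi\| .$$

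Let $\ell_t=L^s$ if $\alpha=1/2$, and $\ell_t=1$ otherwise.

**Step 1: Upper bounds.** The derivatives of $g_\xi$ and $\Theta g_\xi$ are $g_\xi$ times polynomials in $(\xi,v)$. Consider the regions $|v|\le4|\xi|+8$ and $|v|>4|\xi|+8$ separately. For any closed cone $S$ and fixed $k$, this gives

$$\sup_{v\in S}e^{|v|}\big(|\nabla^kg_\xi(v)|+|\nabla^k\Theta g_\xi(v)|\big)\preceq e^{Q_S(\xi)/2}.\tag{18}$$

In particular, $\mathcal N\preceq e^{Q_{\mathcal C}/2}$ and $Z_0\preceq e^{Q_{S_*}/2}$.

**Step 2: Lower bounds.** Let $D$ be a positive measure, homogeneous of positive degree, with support $S$. We claim that

$$e^{Q_S/2}\preceq D(g_\xi),\qquad\text{and}\qquad\ell_t\,e^{Q_{S_*}/2}\preceq Z\quad\text{for }|\xi|\le L.\tag{19}$$

Fix $\rho\in(0,1)$ and cover the unit ball of $S$ by finitely many balls $O_l$ of radius $\rho$ centered in it. Put $R=\max(1,|\xi|)$. A maximizer for $Q_S(\xi)$ lies in some $RO_l$, and on that ball $g_\xi\ge\exp(Q_S/2-6\rho R^2)$. Since $D(RO_l)\ge D(O_l)>0$, the first bound follows.

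For the second, take $S=S_*$ and note that $I_t(1_{RO_l})=I_{t/R^2}(1_{O_l})$. Lemma 4, applied to a fixed bump function in $O_l$, bounds this below by a constant times $t^{-\lambda}\ell_t$ for $1\le R\le L$.

Since $S_0\subset S_*$, Lemma 3 yields the following fact:

$$0\le f_1\preceq e^{(Q_{\mathcal C}-Q_{S_*})/2}\quad\Longrightarrow\quad E[f_1]=O(1).\tag{20}$$

**Step 3: The ratio $Y$.** If $\alpha<1/2$, then $D_1(g)$ involves $g$ and its derivatives only on $S_s$. Eqs. (18) and (19) give $|Y|\preceq1$.

Let $1/2<\alpha<3/2$. Now $D_1(g)$ involves only points of $S_1$, so

$$|Y|\preceq e^{(Q_{S_1}-Q_{S_0})/2}\le e^{\kappa|\xi|^2/2}.\tag{21}$$

Split the integral in the $\mathcal E$ factor at a small radius $|d|=d_0$, and write $D_1=D^{\rm near}+D^{\rm far}$. The functional $D^{\rm far}$ is a positive homogeneous measure. By Eq. (7), $D^{\rm near}$ involves only points of the cone $\{v:\mathrm{dist}(v,S_0)\le Cd_0|v|\}$. The function $Q$ of this cone is at most $Q_{S_0}+C'd_0|\xi|^2$. Hence, for each fixed $d_0$,

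$$|D^{\rm near}(g_\xi)|/Z_0\preceq e^{C'd_0|\xi|^2}.\tag{22}$$

Since $d_0$ is arbitrary, $Y_-\preceq1$. In both ranges of $\alpha$, $Y$ is integrable.

**Step 4: The expansion.** We have $t\partial_tI_t(g)=I_t(\Theta g)/2$. Apply Lemma 4 to $\Theta g$, integrate from $t$ to $\infty$ against $dt/t$, and compare with Lemma 4 for $g$. The coefficients must agree. Thus Eqs. (11) and (12) can be differentiated term by term with $t\partial_t$, with $\|g\|+\|\Theta g\|$ in the remainder.

Let $\alpha\ne1/2$ and $\eta=t^{-\delta}$. Then

$$Z=Z_0(1+\eta Y)+R_1,\qquad-t\partial_tZ=\delta\eta Z_0Y+R_2,\qquad|R_1|+|R_2|=\tilde O(t^{-\delta'})\mathcal N .$$

Consequently,

$$\frac{-t\partial_tZ}Z-\frac{\delta\eta Y}{1+\eta Y_+}=\frac{R_2}Z+\frac{\delta\eta Y}{1+\eta Y_+}\cdot\frac{\eta Y_-Z_0-R_1}Z .$$

The absolute value of the right-hand side is at most

$$\frac{|R_2|+\delta(1+Y_-)|R_1|+\delta\eta^2Y_-^2Z_0}Z .$$

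By Eqs. (18)–(20) and $Y_-\preceq1$, its expectation over $|\xi|\le L$ is $\tilde O(t^{-\delta'})$. The expectation of $|\eta Y|/(1+\eta Y_+)\le1+Y_-$ over $|\xi|>L$ is smaller than any power of $t$. Moreover,

$$E\Big[\frac{\eta Y}{1+\eta Y_+}\Big]=\eta E[Y]-B(\eta).$$

Lemma 1 now gives Eq. (13). For $\alpha\ge3/2$, the same argument with $Y=0$ gives (b).

For $\alpha=1/2$, Eq. (12) and its derivative give $t\partial_tZ-sZ/L=O(L^{s-2})\mathcal N$. Divide by $Z$ and use Eqs. (19), (20) and Lemma 1. This proves (c).

**Step 5: The size of $B$.** For $u\ge0$ and $1\le b\le2$, we have $u^2/(1+u)\le u^b$, so

$$B(\eta)\le\eta^bE[Y_+^b].\tag{23}$$

For $\alpha<1/2$, take $b=2$. For $\alpha>1/2$, Eq. (21) shows that the moment is finite whenever $b\kappa<1$. This proves the upper bounds.

For the lower bound, let $\kappa>1/2$, and let a unit vector $\xi^*$ attain the maximum in Eq. (8). A maximizer for $Q_{S_1}(\xi^*)$ is not in $S_0$, so it has a summand with $d\ne0$. By Eq. (9), it lies in the support of $D^{\rm far}$ if $d_0<|d|$. Choose such a $d_0$ with $C'd_0<\kappa/4$. Eqs. (18), (19) and (22) then give

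$$Y(\xi)\ge\exp\{(\kappa/2-o(1))R^2\}\qquad\text{uniformly for }|\xi-R\xi^*|\le1,\quad R\to\infty .$$

This ball has probability $e^{-R^2/2+O(R)}$. Therefore $B(\eta)\ge\frac12\Pr(Y\ge1/\eta)\ge\eta^{1/\kappa+o(1)}$, and Theorem 1 is proved.

**Proof of Proposition 1.** (a) Let $V_0$ be the span of the derivatives $F^{(k)}_{p_i^*}$ for $k\le2$. It contains $1$ and $S_0$. For $h=\sum c_{ik}F^{(k)}_{p_i^*}$ and $m<3r\le N$, pair $h$ with $\binom xm/\binom Nm\in[0,1]$. This gives

$$\Big|\sum_{i,k}c_{ik}\,\frac{d^kp^m}{dp^k}\Big|_{p=p_i^*}\Big|\le|h| .$$

Hermite interpolation yields $|c_{ik}|\le C|h|$ with $C$ independent of $N$. Since $F_{p_i^*}\le1/a_i^*$, we have $|F^{(k)}_{p_i^*}(x)|\le CN^2$, and so $\max_x|h(x)|\le CN^2|h|$. Therefore the projection of any $F_p$ on $V_0$ has norm at most $CN^2$.

Fix $p\in\Omega$ different from all $p_i^*$. At a mode $x$ of $f(\cdot|p)$, we have $f(x|p)\ge1/(N+1)$ and, for large $N$, $q(x)\le e^{-c_0N}$. Hence $|F_p|$ grows exponentially. Let $\xi$ be the normalized component of $F_p$ orthogonal to $V_0$. Then $Q_{S_0}(\xi)=0$. Since $F_p-1\in S_1$, we also have $Q_{S_1}(\xi)\ge1-CN^4/|F_p|^2\to1$.

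(b) In a term of $D_1(g_\xi)$, substitute $z=b_{i(j)}\tau_j^2$ in every $\mathcal E_j$. Each substitution absorbs a factor $b_{i(j)}^\alpha$. For the remaining index, $b_i(\tau^2+\sigma^2\tau^2)=a_i^*\tau^2$, so $\sigma$ appears only through $b_i^{2\alpha-1}$. The term is therefore a positive multiple of

$$\mathrm{fp}\!\int_0^12\sigma^{\gamma-1}(1+\sigma^2)^{-\gamma}\mathrm d\sigma=\frac{\Gamma(\gamma/2)^2}{2\Gamma(\gamma)} .$$

This is a beta integral for $\gamma>0$, and the identity extends analytically to $-1<\gamma<0$. There the value is negative.

(c) The normalization of the prior cancels in $Y$. The added term does not change $D_0$, and it adds $\rho$ times a nonzero positive measure to $D_1$. Hence $c$ is strictly increasing in $\rho$. (End of Proof)

## C Proof of Theorem 2

**Step 1: An explicit form of $Y$.** The identity $\langle F_p,F_{p'}\rangle=(1+\zeta\zeta')^N$ shows that $F_p=\sum_k\binom Nk^{1/2}\zeta^ke_k$ with orthonormal $e_k$, and that $T=Re_1$. Thus $Pu_1$ is a multiple of $e_2$, and

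$$|Pu_1|=\frac{\binom N2^{1/2}}{p_1^*(1-p_1^*)},\qquad\frac{PU_1(d)}{|Pu_1|}=\frac{e(\zeta)}{\cos\theta(\zeta)} ,$$

where $e(\zeta)$ is a unit vector at angle $\theta(\zeta)$ from $e_2$. Put $\xi_2=\langle\xi,e_2\rangle$. Let $m_a(dz)=z^{a-1}dz/\Gamma(a)$ on $(0,\infty)$, and let $m_0$ be the unit mass at $0$.

All charts contribute equally to Eq. (10). Integration over $T$ applies $P$ to the argument of $g_\xi$ and gives a factor common to $D_0$ and $D_1$. In the $\mathcal E$ factor, the substitution $z=b_1\tau^2$ absorbs $b_1^\alpha$ and produces $z^{\alpha-1}dz$.

For $k$ factors $\mathcal M$, the coefficient of $u_1$ is the quadratic form $z'=b_1(|\tau|^2+(\sigma\cdot\tau)^2)$, whose determinant is $b_1^{k-1}$. Integrating $\tau$ gives $\pi^{k/2}b_1^{(1-k)/2}m_{k/2}(dz')$. Integrating $\sigma$ then gives

$$\int_{[0,1]^k}\frac{\prod_j2\sigma_j^{2\beta-1}\mathrm d\sigma_j}{(1+|\sigma|^2)^{(k+1)\beta}}=\frac{\Gamma(\beta)^{k+1}}{(k+1)\Gamma((k+1)\beta)} ,$$

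because this is the Dirichlet integral over the region where a specified weight is largest.

Use $k=s$ for $D_0$, and $k=s-1$ for each of the $s$ terms of $D_1$. Rescaling $z$ and $z'$ by $|Pu_1|$ and changing $d$ to $\zeta$, we obtain

$$Y=\frac A{\Psi_{s/2}(\xi_2)}\,\mathrm{fp}\!\int_{\zeta_-}^{\zeta_+}\frac{d\zeta}{|\zeta|^{2\alpha}}\iint g_\xi\Big(z'e_2+\frac{z\,e(\zeta)}{\cos\theta(\zeta)}\Big)z^{\alpha-1}dz\;m_{(s-1)/2}(dz').\tag{24}$$

**Step 2: The coefficient $c$.** Given $\xi_2$, the conditional expectation of $g_\xi$ in Eq. (24) is $g_\xi((z+z')e_2)$. It commutes with the finite part, because the first two $\zeta$-derivatives add only polynomial factors. The double integral becomes $\Gamma(\alpha)\Psi_{s/2+\beta}(\xi_2)$, which does not depend on $\zeta$. Since

$$\mathrm{fp}\!\int_{\zeta_-}^{\zeta_+}|\zeta|^{-2\alpha}d\zeta=-\frac{\zeta_+^{-2\beta}+|\zeta_-|^{-2\beta}}{2\beta}$$

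and $\delta=\beta/2$, Eq. (15) follows.

**Step 3: The value of $\kappa$.** We have

$$Q_{S_1}(\xi)-Q_{S_0}(\xi)=\max_e\langle\xi,e\rangle_+^2-(\xi_2)_+^2,$$

where $e$ runs over the unit vectors of $PS_1$. The angle $\theta_e$ between $e$ and $e_2$ is at most $\theta(\bar\zeta)$. Equality holds only for $e=e(\zeta)$ with $|\zeta|=\bar\zeta$.

The quadratic form $\langle\xi,e\rangle^2-\xi_2^2$ has eigenvalues $\pm\sin\theta_e$, and its other eigenvalues are zero. If $|\xi|=1$ and $\xi_2<0$, then $\langle\xi,e\rangle_+^2\le\sin^2\theta_e$. Hence $\kappa=\sin\theta(\bar\zeta)$.

Each endpoint with $|\zeta|=\bar\zeta$ gives exactly one maximizer $\xi^*$. It lies in the plane of $e_2$ and $e=e(\zeta)$, with $\langle\xi^*,e_2\rangle=c_-$ and $\langle\xi^*,e\rangle=c_+$. If $j_0=2$, the two maximizers are distinct, since their $e_3$ coordinates have opposite signs.

**Step 4: Laplace's method.** Assume $\kappa>1/2$. Outside fixed conical neighborhoods of the maximizers, Eq. (21) gives $Y_+\le Ce^{\kappa'|\xi|^2/2}$ for some $\kappa'<\kappa$. As in Eq. (23), this region contributes $O(\eta^b)$ to $B(\eta)$ for some $b>1/\kappa$. Bounded sets contribute $O(\eta^2)$. Both are negligible.

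Fix a maximizer $\xi^*$. Let $R=\langle\xi,\xi^*\rangle$, and let $R'$ be the coordinate along the eigenvector with eigenvalue $-\kappa$. Then

$$\langle\xi,e\rangle^2-\xi_2^2=\kappa(R^2-R'^2).$$

Consider the cone $|\xi-R\xi^*|\le\rho R$ for small $\rho$. By Eq. (22), a small neighborhood of $\zeta=0$ in Eq. (24) is negligible there. Replace $z$ by $z\cos\theta(\zeta)$, which gives a factor $\cos^\alpha\theta(\zeta)$. At the endpoint, $\cos\theta=2c_+c_-$.

For $\xi=R\xi^*$, Step 3 shows that $\log g_\xi(z'e_2+ze(\zeta))$ has a unique maximum. It is attained at the endpoint in $\zeta$, with $z=c_+R$ and $z'=0$. At this point:

- the second derivative in $z$ is $-1$;
- the derivative in $z'$ is $c_-R-c_+R\cos\theta=-\kappa c_-R$;
- the outward derivative in $\zeta$ is $c_+c_-\theta'(\bar\zeta)R^2$.

The variable $z'$ is absent if $s=1$. Since the boundary derivatives are nonzero, the maximum stays on the same boundary throughout a sufficiently narrow cone, and its value is $\langle\xi,e\rangle^2/2$. Laplace's method therefore applies uniformly in the cone. Up to a factor $1+O(\rho)+o(1)$ as $R\to\infty$, the integral in Eq. (24) is

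$$\frac{(2c_+c_-)^\alpha}{\bar\zeta^{2\alpha}}\cdot\frac{\sqrt{2\pi}\,(c_+R)^{\alpha-1}(\kappa c_-R)^{-(s-1)/2}}{c_+c_-\theta'(\bar\zeta)R^2}\,e^{\langle\xi,e\rangle^2/2}.$$

To the same accuracy, $\Psi_{s/2}(\xi_2)$ is $\sqrt{2\pi}(c_-R)^{s/2-1}e^{\xi_2^2/2}/\Gamma(s/2)$. Thus

$$Y=(1+O(\rho)+o(1))\,\tilde Y,\qquad\tilde Y=A_1R^{-\nu}e^{\kappa(R^2-R'^2)/2}\,1_{\{R\ge1\}} .$$

Put $\psi(u)=u^2/(1+u)$. This function is increasing and satisfies $\psi(au)\le a^2\psi(u)$ for $a\ge1$. The complement of the cone is negligible for $\tilde Y$ by the same moment bound as for $Y$. It is therefore enough to evaluate $j_0E[\psi(\eta\tilde Y)]$ and then let $\rho\to0$.

**Step 5: The tail integral.** The variables $R$ and $R'$ are independent and standard normal. For $R'=0$, the Gaussian tail formula gives, as $u\to\infty$,

$$\Pr(\tilde Y>u\mid R'=0)\sim\frac1{\sqrt{2\pi}}\Big(\frac{A_1}u\Big)^{1/\kappa}\Big(\frac{2\log u}\kappa\Big)^{-\frac{\kappa+\nu}{2\kappa}} .$$

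Since $e^{-\kappa R'^2/2}\le1$, dominated convergence shows that averaging over $R'$ multiplies this by $E[e^{-R'^2/2}]=2^{-1/2}$.

The tail is regularly varying with index $-1/\kappa\in(-2,-1)$. Potter's bounds (Bingham, Goldie & Teugels, 1987, Theorem 1.5.6) state that, for large arguments, the ratio of its values at $u/\eta$ and $1/\eta$ is at most $2\max(u^{-1/\kappa+\rho'},u^{-1/\kappa-\rho'})$, for any fixed $\rho'>0$. Bounded arguments contribute $O(\eta^2)$. Dominated convergence now gives

$$E[\psi(\eta\tilde Y)]=\int_0^\infty\psi'(u)\Pr(\tilde Y>u/\eta)\,du\sim\Pr(\tilde Y>1/\eta)\int_0^\infty\psi'(u)u^{-1/\kappa}du .$$

The last integral equals $\pi/(\kappa|\sin(\pi/\kappa)|)$. Hence

$$B(\eta)\sim\frac{j_0\sqrt\pi\,(A_1\eta)^{1/\kappa}}{2\kappa|\sin(\pi/\kappa)|}\Big(\frac{2\log(1/\eta)}\kappa\Big)^{-\frac{\kappa+\nu}{2\kappa}} .$$

Substitute $\eta=n^{-\delta}$ into Eq. (13). The assumption $\kappa>\max(1/2,2\delta)$ means $\delta/\kappa<\delta'$, so the remainder is of smaller order, and Eq. (16) follows. (End of Proof)
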